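# Adaptive Routing in Stochastic FIFO Networks: Superpolynomially Long Trips and a Subexponential Approximation Scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adaptive routing in a cyclic network with $N$ nodes, $m$ arcs and a horizon of $T$ periods. Travel times are random, time-dependent positive integers, independent given the times of entry, and first-in-first-out (FIFO) in the sense of stochastic dominance. In the deterministic case, FIFO yields a fastest path with fewer than $N$ arcs, found with one evaluation per arc. We show that neither property survives randomness, even approximately. For every constant $\kappa$ there are networks with $O(\log^2T)$ nodes in which every policy within a factor $\kappa$ of the least expected trip time traverses $\Omega(T)$ arcs on average. If parallel arcs are allowed, any algorithm which guides a driver this well must read $\Omega(mT)$ travel time distributions in the worst case.

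We then show that FIFO does help for longer horizons. For $T\le 2^N$ and $e^{-N}\le\varepsilon\le1/2$, a label-setting method finds a policy within a factor $1+\varepsilon$ of optimal in $m\exp(O(\sqrt{N\log(N/\varepsilon)}))$ operations. The exponent is optimal up to a constant factor when $\varepsilon\le1/N$, and up to a factor $O(\sqrt{\log N})$ otherwise.

# 1 Introduction

A route guidance system which knows how travel times will vary over the day faces a shortest path problem whose states are pairs (node, time). There are $NT$ such pairs, and for a fine time scale they vastly outnumber the nodes. Kaufman and Smith [6] showed that for deterministic travel times the time coordinate can be discarded, provided that a later entry into an arc never produces an earlier exit. Under this FIFO condition it never pays to revisit a node, one label per node suffices, and Dijkstra's method applies at its usual cost.

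They also sought such a reduction for random travel times. Their condition for that case compares expected arrival times over all paths, and they point out that it is restrictive and hard to check. The natural condition on a single arc is that a later entry makes the exit time stochastically later. We ask how much of the time expansion can be avoided under this condition, when the driver may revise his route as he goes.

The answer changes when $\log T$ is near $\sqrt N$. For shorter horizons nothing can be saved in the worst case, even if we accept any constant multiple of the optimal expected trip time. A good trip may have to return to its origin $2^{\Omega(\sqrt N)}$ times. For longer horizons, and any fixed accuracy, $2^{O(\sqrt{N\log N})}$ labels suffice as long as $\log T$ is polynomial in $N$. If the objective is the probability of meeting a deadline, they suffice for every $T$.

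# 2 Literature Review and Synopsis

Hall [4] observed that with random time-dependent travel times an adaptive policy can outperform every fixed path. Optimal policies are found by dynamic programming over all pairs (node, time); see Pretolani [10] and Miller-Hooks [8]. The effort is at least proportional to $mT$. The stochastic FIFO condition was introduced by Wellman, Ford and Larson [12], as a generalization of the condition in [6] which permits pruning by stochastic dominance. We will show that under this condition the bound $mT$ is still optimal for horizons up to $2^{c\sqrt N}$ (Theorem 5).

Orda and Rom [9] showed that without FIFO, and without waiting, there need be no finite optimal path. With random travel times, cycles can be useful even under FIFO. For the problem of meeting a deadline with time-independent distributions, Fan and Nie [1] study successive approximation, the stochastic form of the Bellman–Ford method. Samaranayake, Blandin and Bayen [11] note that optimal policies for that problem may contain loops, and obtain finite convergence from a minimum arc travel time, with a bound that grows with the deadline. See also Flajolet, Blandin and Jaillet [2]. We will bound the number of passes needed for a given accuracy independently of the deadline, and show that the bound is nearly attained by time-dependent networks (Theorems 6 and 11).

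Rounding the values of a monotone value function, instead of its argument, is a known device. It was developed for stochastic dynamic programs by Halman, Klabjan, Li, Orlin and Simchi-Levi [3], and applied to adaptive routing by Hoy and Nikolova [5]. The usual analysis charges one rounding error per stage. This gives a polynomial scheme when trips have polynomially many arcs, as in an acyclic network. Our algorithm uses the same device. What is new is an error bound which needs no bound on the number of stages. It rests on a result about the range of a submartingale confined to $N$ nonincreasing curves (Lemma 8). The counting in that proof is in the spirit of dimension estimates for mean porous sets [7].

# 3 Modelling of Stochastic Dynamic Networks

The network has nodes $1,\dots,N$, with $N\ge2$, and $m$ arcs, possibly parallel. Every node has a path to node $N$. The driver leaves node 1 at time 0 and does not wait at nodes. If he enters arc $e$ at time $t<T$, he reaches its head at a random time $A_e(t)\in\{t+1,\dots,T\}$. Given $e$ and $t$, this time is independent of all earlier events. We take $T\ge2$.

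The trip ends when he reaches node $N$ or time $T$. If it ends at time $t$ it costs $g(t)$, where $g$ is nondecreasing, $g(0)\ge1$, and $g(T)=G\ge2$. Two objectives are of particular interest.

1) *Expected trip time:* $g(t)=\max\{t,1\}$. Truncation at $T$ is harmless. If all travel times are at most $c_{\max}$ and $T\ge Nc_{\max}/\varepsilon$, an unfinished trip can be completed by time $(1+\varepsilon)T$.

2) *Meeting a deadline:* $g=1$ up to the deadline and $g=2$ afterwards. A factor $1+\varepsilon$ in cost then loses at most $2\varepsilon$ in the probability of arriving on time.

A *policy* chooses each arc as a function, possibly randomized, of the history of the trip. We write $K$ for the number of arcs traversed, so $K\le T$. The least expected cost from node $i$ at time $t$ satisfies

$$f_i(t)=\begin{cases}\min_{e=(i,j)}E[f_j(A_e(t))]&\text{if } i\ne N,\ t<T\\ g(t)&\text{otherwise.}\end{cases}\tag{1}$$

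A policy is *$\kappa$-optimal* if its expected cost is at most $\kappa f_1(0)$.

**Assumption 1** (Stochastic FIFO [12]) *For every arc $e$, all $s\le t<T$ and all $x$, $P(A_e(s)\le x)\ge P(A_e(t)\le x)$.*

**Lemma 1** *Let $\psi:[1,G]\to[1,G]$ be nondecreasing, and modify (1) by applying $\psi$ to the minimum. Under Assumption 1, the solution is nondecreasing in $t$ at every node.*

**Proof:** The claim is clear at node $N$. It holds on $\{T-1,T\}$ at every node, since all values are at most $G$. Suppose it holds on $\{t+1,\dots,T\}$ at every node, with $t+1<T$. Both $A_e(t)$ and $A_e(t+1)$ lie in this set, so Assumption 1 orders the two expectations for each arc. The minimum and $\psi$ preserve the order. ■

Thus it is always better to be early. It does not follow that cycles can be removed. Suppose a bus from the origin reaches stop $a$ at time 2 or 3, with equal probability, and an express leaves $a$ at time 2. A second bus leaves the origin at time 5 and reaches stop $b$ at time 6 or 7, and an express leaves $b$ at time 6. A traveller who misses the first express, walks back in one period and tries the second succeeds with probability $3/4$. Without the cycle he succeeds with probability $1/2$.

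We will use two further measures of effort. *Successive approximation* starts from $f^{(0)}_i(t)=G$ for $i\ne N$ and $f^{(0)}_N=g$. Each *pass* obtains $f^{(k+1)}$ by substituting $f^{(k)}$ into the right side of (1). Then $f^{(k)}$ is the optimal cost when a trip unfinished after $k$ arcs is charged $G$. It is nonincreasing in $k$, and under Assumption 1 it is nondecreasing in $t$. By completing unfinished trips along simple paths, we obtain a policy with $K\le k+N$ and expected cost at most $f^{(k)}_1(0)$. Hence lower bounds on $K$ are also lower bounds on $k+N$.

A *router* is a randomized algorithm which knows the graph, $T$ and $g$, chooses the driver's arcs, and observes his arrival times. Before or during the trip it may *look up* the whole distribution of $A_e(t)$ for any $e$ and $t$. An algorithm which computes a policy in advance is a special case. Equation (1) gives an optimal router with $mT$ look-ups.

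# 4 Networks in Which Good Trips Are Long

The example above used a new stop for each attempt. Reusing a stop is difficult, because a traveller who is late for one connection is certain to be in time for the next. We therefore reuse a stop only after an interval so long that waiting through it costs as much as the connection is worth. Stops are arranged in levels. A connection at one level leads to a chance of a connection at the next, where the intervals are twice as long.

Fix integers $d\ge1$, $3\le\mu\le M$ and $\nu\ge1$. Put

$$S=2^{d+2}M,\qquad D=S+d+2,\qquad b(t)=\max\{D-t,0\},$$

and fix $Y\ge2D$ and $T>D$.

The nodes are the origin, the destination, and $M_r$ *stations* at each level $r=0,\dots,d$, where $M_0=\mu$ and $M_r=M$ for $r\ge1$. Level $r$ has *connections* $(r,x)$ for $x=1,\dots,2^{d-r}M$. Connection $(r,x)$ takes place at station $x\bmod M_r$ of level $r$, at time

$$\tau(r,x)=2^{r+2}x+r\le D-2.$$

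Successive connections at a station of level $r$ are $y_r=2^{r+2}M_r$ periods apart. A station of level $d$ has just one connection.

For $r<d$, the *parent* of $(r,x)$ is $(r+1,\lceil x/2\rceil)$. It takes place $1$ or $2^{r+2}+1$ periods later. The *worth* of a connection of level $r$ at time $\tau$ is

$$u=\begin{cases}b(\tau+2)+y_r&\text{if } r<d\\ Y&\text{if } r=d.\end{cases}$$

If its parent has time $\tau'$ and worth $u'$, define $q$ by

$$u=qu'+(1-q)\,b(\tau'+2).\tag{2}$$

We have $u'-b(\tau'+2)\ge y_{r+1}$; for $r+1=d$ this follows from $Y-D\ge S=y_d$. Hence $0<q\le(y_r+2^{r+2}+1)/y_{r+1}$, which gives

$$q\le\frac{\mu}{M}\quad\text{if } r=0,\qquad q\le\frac12\Big(1+\frac2M\Big)\quad\text{if } r\ge1.\tag{3}$$

In particular $q$ is a probability. There are five kinds of arcs. In each description $t$ is the time of entry, and if the connection referred to does not exist, the arrival time is $T$.

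1) *Feeder arcs.* There are $\nu$ parallel arcs from the origin to each station of level 0. For each connection at that station, one of them is designated *fast*. Let the first connection at the station strictly after $t$ have time $\tau$. Its fast arc arrives at $\tau$, and the others at $\tau+1$.

2) *Transfer arcs.* There is an arc from station $v$ to station $v'$ if some connection at $v$ has its parent at $v'$. Take the first such connection at or after $t$. The arc arrives at the parent's time $\tau'$ with probability $q$, and at $\tau'+1$ otherwise.

3) *Return arcs.* Each station has an arc to the origin with travel time 1.

4) *Express arcs.* Each station of level $d$ has an arc to the destination. It arrives at $D$ if entered no later than the station's connection, and at $T$ otherwise.

5) *The direct arc.* This joins the origin to the destination. It arrives at $D$ with probability $b(t)/Y$, and at $T$ otherwise.

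Assumption 1 is evident for the last three kinds. For the first two, a later entry selects the same connection, a later one, or none. Distinct connections at a station have distinct parents, so when the selection changes, every possible new arrival time is later than every possible old one. Thus Assumption 1 holds. Each $A_e(t)$ takes at most two values.

The network has $dM+\mu+2$ nodes. A station of level $r\ge1$ has at most two outgoing transfer arcs, so apart from the $\mu\nu$ feeder arcs there are at most $3dM+(\mu+1)(M+1)$ arcs.

Every trip ends at time $D$, in which case we say that the driver *wins*, or at time $T$. To evaluate policies we use a potential $U$. At the origin, $U=b(t)$. At the destination, $U=Y$ at time $D$ and $U=0$ at time $T$. At a station, $U$ is the larger of $b(t+1)$ and the worth of its first connection at or after $t$, if there is one. Thus $U$ starts at $D$, and it ends at $Y$ if the driver wins and at 0 otherwise.

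An *attempt* is a traversal of a feeder arc for which a connection exists.

**Lemma 2** *An attempt begun at time $t$ for a connection at time $\tau$ changes $U$ by $4\mu-(\tau+2-t)$ if the arc is fast, and by $-(\tau+2-t)$ otherwise. Every other move has expected change at most zero. The expected change is exactly zero for the direct arc, for a return begun one period after a connection at the station, and for a move begun at the time and place of a connection toward its parent or, at level $d$, toward the destination.*

**Proof:** Consider a connection with time $\tau$ and worth $u$. At its station, $U=u$ at time $\tau$. The next connection there, if any, has worth $b(\tau+y_r+2)+y_r=b(\tau+2)$. Hence $U=b(\tau+2)$ at time $\tau+1$. Since $y_0=4\mu$, this proves the statement about attempts.

By (2), the expected potential after a transfer arc is the worth of the connection used. Worths decrease along the connections of a station, so this is at most the current potential, with equality in the case stated. A return arc leads to potential $b(t+1)$. The express and direct arcs preserve the expected potential in the cases stated, and all remaining moves lead to potential 0. ■

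**Lemma 3** *Let $\Delta=11+5\mu(e^{2d/M}-1)$. Some policy wins with a probability $p^*$ satisfying*

$$Yp^*\ge D+\frac{2\mu S}{\Delta}(1-p^*).$$

**Proof:** At the origin at a time $t<S$, take the fast arc for the next connection of level 0, which is at most 4 periods away. At the origin at a time $t\ge S$, take the direct arc. When in time for a connection, continue toward its parent, or take the express at level $d$. When late, return to the origin.

Let $n$ be the number of attempts. By Lemma 2 each raises $U$ by at least $4\mu-6\ge2\mu$, and the other moves preserve its expectation. Hence $Yp^*\ge D+2\mu E[n]$.

Each attempt starts an excursion, which ends when the driver is back at the origin or boards an express. By (3), he is in time at level $r\ge1$ with conditional probability at most $(\mu/M)2^{1-r}(1+2/M)^{r-1}$. The parent of a connection of level $r$ is at most $5\cdot2^r$ periods later. The feeder arc, the final delay and the return take at most 6 periods together. So the conditional expected duration of an excursion is at most

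$$6+5+\frac{10\mu}{M}\sum_{r=1}^{d-1}\Big(1+\frac2M\Big)^{r-1}\le\Delta .$$

If the driver does not win, his excursions last at least $S$ periods in total. Therefore $S(1-p^*)\le\Delta E[n]$. ■

**Lemma 4** *(a) A policy which wins with probability $p$ has $E[K]\ge(Yp-D)/(4\mu)$.*

*(b) Let $\nu\ge6\mu$, and choose the fast arcs independently and uniformly. If a router wins with probability $p$ and makes $Q$ look-ups, then $E[Q]\ge\nu(Yp-D)/(16\mu)$. Here $p$ and $E[Q]$ are averaged over the choice of fast arcs, and the router may know everything else about the network.*

**Proof:** Suppose there are $n$ attempts, of which $F$ use a fast arc. Since $\tau>t$ in an attempt, Lemma 2 gives

$$Yp-D\le4\mu E[F]-3E[n].\tag{4}$$

Part (a) follows from $F\le K$.

For (b), a look-up or an attempt reveals at most whether one arc is fast for one connection. Call this a *test* of that connection. There are at most $Q+n$ tests, and $F$ is at most the number of connections with a positive test.

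If a connection has had fewer than $\nu/2$ tests, all negative, its next test is positive with conditional probability at most $2/\nu$. At most $2(Q+n)/\nu$ connections receive $\nu/2$ or more tests. Hence $E[F]\le4E[Q+n]/\nu$. Substitute this in (4), and use $16\mu/\nu\le3$ to discard the terms in $E[n]$. ■

**Theorem 5** (Necessity of Time Expansion) *For every integer $\kappa\ge2$ there are constants $c,C>0$ such that the following hold for the expected trip time objective, whenever $T\ge C$ and $m\ge C\log^2T$.*

*(a) There is a network satisfying Assumption 1, with at most $C\log^2T$ nodes and arcs and no parallel arcs, in which every $\kappa$-optimal policy has $E[K]\ge cT$.*

*(b) There is a family of networks satisfying Assumption 1, on one graph with at most $C\log^2T$ nodes and at most $m$ arcs, such that a router which is $\kappa$-optimal on all of them makes at least $cmT$ expected look-ups on one of them.*

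**Proof:** Take $\mu=192\kappa$, $M=4\mu d$ and $Y=4D$, with $d$ as large as possible subject to $4\kappa D\le T$. Increasing $d$ by one multiplies $D$ by at most 4, so $D\ge T/(16\kappa)$. Also $d\le\log_2T$, which gives the size bounds.

Here $\Delta\le16$ and $D\le2S$, so Lemma 3 gives $1-p^*\le48/\mu=1/(4\kappa)$. Hence

$$f_1(0)\le D+T(1-p^*)\le T/(2\kappa).$$

A $\kappa$-optimal policy thus has expected trip time at most $T/2$. It wins with probability $p\ge1/2$, so $Yp-D\ge D$. Apply Lemma 4, with $\nu=1$ for (a) and $\nu=\lfloor m/(2\mu)\rfloor$ for (b). ■

In terms of the number of nodes, part (a) gives trips of $2^{\Omega(\sqrt N)}$ arcs. Higher accuracy forces longer trips.

**Theorem 6** *There are constants $c,C>0$ such that for $N\ge C$, $m\ge CN$ and $e^{-N}\le\varepsilon\le1/2$, the following hold for expected trip time in networks which satisfy Assumption 1 and have at most $N$ nodes and horizon $T\le2^N$.*

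*(a) In some such network without parallel arcs, every $(1+\varepsilon)$-optimal policy has $E[K]\ge\exp(c\sqrt{N\ln(1/\varepsilon)})$.*

*(b) A router which is $(1+\varepsilon)$-optimal on all such networks with at most $m$ arcs makes at least $m\exp(c\sqrt{N\ln(1/\varepsilon)})$ expected look-ups on one of them.*

**Proof:** For $\varepsilon>60^{-2}$, use Theorem 5 with $\kappa=2$ and $\log T$ a small multiple of $\sqrt N$. Otherwise let $\ell=\ln(1/\varepsilon)\le N$, and take

$$\mu=3,\qquad M=\lceil100\sqrt{N/\ell}\,\rceil,\qquad d=\lfloor\sqrt{N\ell}/202\rfloor,\qquad Y=T=2D.$$

Then $M\ge100$ and $dM\le N/2$. For large $N$ there are at most $N$ nodes, at most $4N$ arcs other than feeders, and $T\le2^N$.

Put $\rho=e^{-2d/M}$. Since $2d/M\le\ell/2$, we have $\rho\ge\sqrt\varepsilon\ge60\varepsilon$. Lemma 3, with $\Delta=15/\rho-4$ and $D\le2S$, gives $2p^*-1\ge3(1-p^*)/\Delta$. It follows that

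$$p^*-\frac12\ge\frac{3}{4\Delta+6}\ge\frac{\rho}{20}.$$

A policy which wins with probability $p$ has expected trip time $D(2-p)$. If it is $(1+\varepsilon)$-optimal, then $p\ge p^*-2\varepsilon\ge1/2+\rho/60$. Hence

$$Yp-D\ge D\rho/30\ge12\cdot2^{d/2},$$

because $D\ge400\cdot2^d$ and $\rho\ge e^{-d/50}$. Apply Lemma 4, with $\nu=1$ for (a) and $\nu=\lfloor m/6\rfloor$ for (b). ■

# 5 Submartingales on Falling Curves

We now develop the tool which shows that no network is much worse than those of Section 4. Let $w_1,\dots,w_N$ be fixed nonincreasing real functions on $\{0,\dots,T\}$, which we call *curves*.

Let $(X_k,t_k)$, $k=0,\dots,K$, be a random sequence of nodes and strictly increasing times, adapted to a filtration $(\mathcal F_k)$ for which $K$ is a stopping time. Put $Z_k=w_{X_k}(t_k)$, and hold the process constant after $K$. We call the process *admissible* if, on the event $k<K$,

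1) $X_{k+1}$ is determined by $\mathcal F_k$, and

2) $E[Z_{k+1}\mid\mathcal F_k]\ge Z_k$.

The first condition says that the driver knows which node he will reach next, though not when.

A level $u$ is *crossed* in an interval of time if some curve takes there both a value greater than $u$ and a value at most $u$. A level which is not crossed limits the chance of a descent below it.

**Lemma 7** *Let the process be admissible, let $x'<x\le u$, and suppose $u$ is not crossed in the time interval $[t^-,t^+]$. Given that at some stopping time the process has $t_k\in[t^-,t^+]$ and $Z_k\ge x$, the probability that it later has $t_k\le t^+$ and $Z_k\le x'$ is at most $(u-x)/(u-x')$.*

**Proof:** From the stopping time on, let $V_k=\max\{u-Z_k,0\}$ if $t_k\le t^+$, and $V_k=0$ otherwise. Suppose $k<K$ and $t_k\le t^+$, and let $j=X_{k+1}$, which is known at step $k$.

If $w_j>u$ throughout $[t^-,t^+]$, then $V_{k+1}=0$. Otherwise $w_j\le u$ at all times from $t^-$ on. In that case $V_{k+1}\le u-Z_{k+1}$, and so $E[V_{k+1}\mid\mathcal F_k]\le u-Z_k\le V_k$.

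Thus $V$ is a nonnegative supermartingale which starts at no more than $u-x$. By the maximal inequality, it reaches $u-x'$ with probability at most $(u-x)/(u-x')$. ■

Each curve passes a given level only once. The next lemma uses this to find uncrossed levels at many scales. A set of values is *hit at $j$* if it contains some $Z_k$ with $X_k=j$. Intervals of values are open on the left and closed on the right. Put

$$c_0=2^{-19},\qquad\chi(d)=\min\{d,\ d^2/N\}.$$

**Lemma 8** (Thinness of the Range) *Divide any bounded interval of values into $2^d$ equal cells, $d\ge1$. For an admissible process and any node $j$, the expected number of cells hit at $j$ is at most $2^{d+1}e^{-c_0\chi(d)}$.*

**Proof:** Repeated halving of the interval gives a binary tree of intervals whose leaves, at depth $d$, are the cells. Let $p(I)$ be the probability that $I$ is hit at $j$. Choose a cell uniformly at random, and let $I_r$ be its ancestor at depth $r$. We must bound $E[p(I_d)]$.

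Let $H=2^h$ be the least power of two which is at least $\max\{4,192N/d\}$. Then $H\le384\max\{1,N/d\}$, so it suffices to prove

$$E[p(I_d)]\le2e^{-d/(768H)}.\tag{5}$$

Put $n=d-h-1$. If $n<d/2$, then $d<2h+2\le2H$ and the right side of (5) exceeds 1. So assume $n\ge d/2$.

For an interval $J$ of values, let $\mathcal T(J)=\{t:w_j(t)\in J\}$. This is an interval of time, possibly empty, and higher values correspond to earlier times.

Let $I$ have depth $r\le n-1$. Of its $H$ descendants at depth $r+h$, there are $H/2$ in its lower half. Call such a descendant $J$ *exposed* if the level $\sup I$ is crossed in $\mathcal T(J)$, and *sheltered* otherwise. Call $I$ *heavy* if at least $H/4$ of these descendants are exposed. Sheltered intervals have depth at most $d-2$. Let $\sigma$ be the number of sheltered intervals among $I_0,\dots,I_d$.

*Step 1: Sheltered intervals lose probability.* Let $J$ be sheltered, with $I$ its ancestor $h$ levels above. Let $J_1,\dots,J_4$ be its quarters, from highest to lowest. If $J_1$ and $J_4$ are both hit at $j$, then $J_1$ is hit first, and both hits occur during $\mathcal T(J)$.

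Apply Lemma 7 at the first hit of $J_1$, with $u=\sup I$, $x=\inf J_1$ and $x'=\sup J_4$. Here $x-x'=|J|/2$ and $u-x'\le H|J|$. So both quarters are hit with probability at most $(1-\frac1{2H})p(J)$. Consequently $p(J_1)+p(J_4)\le(2-\frac1{2H})p(J)$, and

$$\frac14\sum_{a=1}^4p(J_a)\le\Big(1-\frac1{8H}\Big)p(J).$$

Thus $E[p(I_{r+2})\mid I_r]$ is at most $e^{-1/(8H)}p(I_r)$ when $I_r$ is sheltered, and it is always at most $p(I_r)$.

Write $\sigma=\sigma_0+\sigma_1$ according to the parity of the depth. Iterating over the depths of one parity gives $E[p(I_d)e^{\sigma_a/(8H)}]\le1$ for $a=0,1$. By the Cauchy–Schwarz inequality,

$$E[p(I_d)e^{\sigma/(16H)}]\le1.\tag{6}$$

*Step 2: Heavy intervals use up curves.* Let $\theta_I$ be the last time at which $w_j>\inf I$, and let

$$\mathcal C(I)=\{i:w_i(\theta_I)\le\sup I\}.$$

If there is no such time, let $\mathcal C(I)$ be empty. Passing to a subinterval can only decrease $\theta_I$ and $\sup I$. So $I'\subseteq I$ implies $\mathcal C(I')\subseteq\mathcal C(I)$.

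Let $I^+$ be the upper half of $I$. Suppose curve $i$ crosses $\sup I$ during $\mathcal T(J)$, where $J$ lies in the lower half. The times in $\mathcal T(J)$ are at most $\theta_I$, so $i\in\mathcal C(I)$. They are later than $\theta_{I^+}$, if that time exists, so $i\notin\mathcal C(I^+)$. Distinct exposed descendants have disjoint time intervals, and therefore involve distinct curves. For heavy $I$ it follows that

$$|\mathcal C(I^+)|\le|\mathcal C(I)|-H/4 .$$

Hence there are at most $4N/H\le d/48\le n/24$ depths $r$ at which $I_r$ is heavy and $I_{r+1}$ is its upper half.

*Step 3: Most cells have many sheltered ancestors.* For $r=0,\dots,n-1$, declare a *success* at $r$ in either of two cases: $I_r$ is heavy and $I_{r+1}$ is its upper half, or $I_r$ is not heavy and $I_{r+h}$ is sheltered. Given $I_r$, a success has probability at least $1/4$, and whether it occurs is determined by $I_{r+h}$.

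Suppose a residue class modulo $h$ contains $n'$ of these depths, with $s'$ successes among them. Successive conditioning gives

$$E[e^{-s'}]\le\Big(\frac34+\frac1{4e}\Big)^{n'}\le e^{-n'/6}.$$

Let $s$ be the total number of successes. Hölder's inequality over the $h$ classes gives $E[e^{-s/h}]\le e^{-n/(6h)}$. By Step 2, $\sigma\ge s-n/24$. Markov's inequality now yields

$$P(\sigma<n/24)\le P(s<n/12)\le e^{-n/(12h)}.$$

Together with (6), this gives $E[p(I_d)]\le e^{-n/(12h)}+e^{-n/(384H)}$, which implies (5). ■

To pass from cells to steps, we need a positive drift.

**Lemma 9** *Let the process be admissible, and suppose that $E[Z_{k+1}\mid\mathcal F_k]\ge Z_k+\eta$ whenever $k<K$ and $Z_k$ lies in the cell $(u-\eta,u]$. Then with probability 1, at most $N$ steps begin in this cell.*

**Proof:** Suppose steps $k<k'$ both begin in the cell. Let $l$ be the first index after $k$ with $Z_l\le u$, so that $l\le k'$. Either $l-1=k$ or $Z_{l-1}>u$, and in both cases $E[Z_l\mid\mathcal F_{l-1}]>u$.

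The node $i=X_l$ is known at step $l-1$, and every possible value of $Z_l$ is at most $w_i(t_{l-1})$. Hence $w_i(t_{l-1})>u\ge w_i(t_l)$. So the number of curves above $u$ is strictly smaller at time $t_{k'}$ than at time $t_k$. At these times that number lies between 0 and $N-1$. ■

# 6 Solution by Rounded Labels

Rounding up by a factor of at most $e^\beta$ at each node does no more harm than multiplying the cost by $e^\beta$ for each arc traversed. We first measure the effect of such a penalty. For $\beta\ge0$ define

$$\Phi^\beta_i(t)=\begin{cases}\min\big\{G,\ e^\beta\min_{e=(i,j)}E[\Phi^\beta_j(A_e(t))]\big\}&\text{if } i\ne N,\ t<T\\ g(t)&\text{otherwise.}\end{cases}\tag{7}$$

This is the least expectation of $e^{\beta K}$ times the cost, when the driver may also quit at any node at cost $G$. Clearly $\Phi^0=f$. Put $B=\lceil\log_2G\rceil$.

**Lemma 10** *Under Assumption 1, for every integer $d_0\ge1$ and $0\le\beta\le2^{-d_0}$,*

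$$\ln\frac{\Phi_1^\beta(0)}{f_1(0)}\le\frac{2BN^3}{c_0}\,e^{-c_0\chi(d_0)}.$$

**Proof:** Fix $\beta>0$ and omit it from the notation. Use the optimal policy for (7) which quits as soon as $\Phi=G$. We change the probability measure by Doob's $h$-transform. If the policy takes $e=(i,j)$ at time $t$, give arrival at $t'$ the probability

$$\tilde P(t')=P(A_e(t)=t')\,\frac{e^\beta\,\Phi_j(t')}{\Phi_i(t)}.$$

These numbers sum to 1 by (7). Along a trip the ratios telescope, so its probability is multiplied by $e^{\beta K}\cdot\text{cost}/\Phi_1(0)$. Using the same policy with penalty $\beta+s$ therefore shows that

$$\Phi_1^{\beta+s}(0)\le\Phi_1^\beta(0)\,\tilde E[e^{sK}].$$

Since $K\le T$, the function $\beta\mapsto\ln\Phi^\beta_1(0)$ is Lipschitz. By the last inequality, its derivative is at most $\tilde E[K]$ wherever it exists.

By Lemma 1, the curves $w_i=1/\Phi_i$ are nonincreasing. Under $\tilde P$ the trip is an admissible process, because for $k<K$,

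$$\tilde E[Z_{k+1}\mid\mathcal F_k]=e^\beta Z_k\ge Z_k+\beta Z_k .$$

Every step begins at a value in $(1/G,1]$, hence in one of the bands $(2^{-a},2^{1-a}]$, $a=1,\dots,B$.

Suppose $2^{-d}\le\beta\le2^{1-d}$, and divide each band into $2^d$ equal cells. The drift from any cell is at least its width. By Lemma 9, at most $N$ steps begin in each cell. Applying Lemma 8 to each band and each node gives

$$\tilde E[K]\le BN^2\,2^{d+1}e^{-c_0\chi(d)}.$$

This range of $\beta$ has length $2^{-d}$. Integrating the derivative over $(0,2^{-d_0}]$ bounds the logarithm in the lemma by $2BN^2\sum_{d>d_0}e^{-c_0\chi(d)}$. Finally, $\chi(d)\ge\chi(d_0)+(d-d_0)/N$ for $d>d_0$, and $\sum_{a\ge1}e^{-c_0a/N}\le N/c_0$. ■

**Theorem 11** (Approximate Principle of Optimality) *Let $0<\varepsilon\le1$ and $L=\ln(2NB/\varepsilon)$. There is an integer*

$$\Lambda=\exp\big(O(\sqrt{NL}+L)\big),$$

*with an absolute constant in the exponent, such that the following hold in every network satisfying Assumption 1.*

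*(a) A $(1+\varepsilon)$-optimal policy, described by at most $\Lambda$ labels, can be computed with $O(\Lambda m\log T)$ arithmetic operations and evaluations of $g$ and of probabilities $P(A_e(t)\le x)$.*

*(b) $\Lambda$ passes of successive approximation give $f_1(0)$ within a factor $1+\varepsilon$, and some $(1+\varepsilon)$-optimal policy never traverses more than $\Lambda$ arcs.*

**Proof:** Choose the least $d_0\ge1$ for which both $\delta=2^{-d_0}$ and the bound of Lemma 10 are at most $\varepsilon/4$. Then $d_0=O(\sqrt{NL}+L)$.

Form a grid consisting of $G$ and the powers $1,1+\delta,(1+\delta)^2,\dots$ which are less than $G$. It has $R\le B/\delta+1$ points. Let $\langle x\rangle$ be the least grid point which is at least $x$, and define

$$W_i(t)=\begin{cases}\big\langle\min_{e=(i,j)}E[W_j(A_e(t))]\big\rangle&\text{if } i\ne N,\ t<T\\ \langle g(t)\rangle&\text{otherwise.}\end{cases}\tag{8}$$

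By Lemma 1, applied with terminal cost $\langle g\rangle$, each $W_i$ is nondecreasing. With $e^\beta=1+\delta$, backward induction on $t$ gives $W\le(1+\delta)\Phi^\beta$. By Lemma 10,

$$W_1(0)\le e^{\varepsilon/2}f_1(0)\le(1+\varepsilon)f_1(0).$$

*Computation.* We sweep backward in time, jumping from one change of the vector $W$ to the next. Suppose $W$ is known on $[t,T]$; initially $t=T$. Put $\hat W_j(s)=W_j(\max\{s,t\})$. For $s<t$, let $V_i(s)$ be the right side of (8) at time $s$, with $\hat W$ in place of $W$.

By Assumption 1, each $V_i$ is nondecreasing. Also $V_i(t-1)=W_i(t-1)\le W_i(t)$. Hence the times $s<t$ with $V(s)\ne W(t)$ form an initial segment. Find its last element $s^*$ by binary search. Downward induction on $s$ shows that $W(s)=V(s)$ for $s^*\le s<t$, since $W$ and $\hat W$ agree at all times after $s$. Set $t=s^*$ and repeat. If the segment is empty, the same induction shows that $W$ is constant on $[0,t]$, and we stop.

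Every round but the last lowers some component of $W$, so there are at most $NR$ rounds. One evaluation of $V(s)$ takes $O(mR)$ operations. The total is $O(NR^2m\log T)$.

*The policy.* For each node $i\ne N$ and each value less than $G$ taken by $W_i$, store a *label*. It consists of the last time $\theta$ at which $W_i$ has that value, and an arc attaining the minimum in (8) at time $\theta$. The sweep finds both.

At node $i$ at time $t$, use the label of $i$ with the least $\theta\ge t$. Its arc $e=(i,j)$ satisfies

$$E[W_j(A_e(t))]\le E[W_j(A_e(\theta))]\le W_i(\theta)=W_i(t).$$

If there is no such label, then $W_i(t)=G$ and any arc will do. Thus $W$ is a supermartingale along the trip, and its final value is at least the cost. The expected cost is at most $W_1(0)$.

*The number of passes.* List the labels, of which there are at most $NR$, in order of decreasing $\theta$. We claim that if the $k$th belongs to node $i$ and has time $\theta$, then $f_i^{(k)}(\theta)\le W_i(\theta)$.

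Consider any node $j$ and time $t'>\theta$. If $j=N$ or $W_j(t')=G$, then $f_j^{(k-1)}(t')\le W_j(t')$ at once. Otherwise $j$ has a label with time $\theta'\ge t'$ and $W_j(\theta')=W_j(t')$. This label comes earlier in the list, so by induction and monotonicity,

$$f_j^{(k-1)}(t')\le f_j^{(k-1)}(\theta')\le W_j(\theta')=W_j(t').$$

Taking expectations along the arc of the $k$th label proves the claim. By monotonicity in $t$, we get $f^{(NR)}\le W$. As noted in Section 3, this value is matched by a policy with $K\le NR+N$. Take $\Lambda=2NR^2$. ■

For the deadline objective $B=1$, so $\Lambda$ does not depend on $T$. This case includes time-independent distributions, which always satisfy Assumption 1. For expected trip time, $T$ enters $L$ only through $\log\log T$.

**Corollary 12** *Consider expected trip time in networks with at most $N$ nodes and horizon $T\le2^N$ which satisfy Assumption 1, with $N$ sufficiently large. For $e^{-N}\le\varepsilon\le1/N$, the worst case of each of the following is*

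$$\exp\Big(\Theta\big(\sqrt{N\ln(1/\varepsilon)}\big)\Big):$$

1) *the least value of $E[K]$ among $(1+\varepsilon)$-optimal policies;*

2) *the number of passes of successive approximation needed to come within a factor $1+\varepsilon$ of $f_1(0)$;*

3) *the expected number of look-ups, divided by $m$, made by the best $(1+\varepsilon)$-optimal router on networks with at most $m$ arcs, where $m\ge CN$ and parallel arcs are allowed.*

*For fixed $\varepsilon\le1/2$, each lies between $\exp(\Omega(\sqrt N))$ and $\exp(O(\sqrt{N\ln N}))$.*

**Proof:** Theorem 6 gives the lower bounds. In Theorem 11 we have $B\le N$, so $L=O(\ln(N/\varepsilon))=O(N)$. Hence $L=O(\sqrt{NL})$, and the factor $\log T$ is absorbed as well. ■

### The role of the square root

The two halves of the argument describe the same trade-off. A driver accumulates many small chances of a better connection, and converts them through $d$ scales into a substantial one. With $M$ stations at a scale, he spends a fraction of about $1/M$ of his time waiting for the conversion. Lemma 7 shows that a loss of this order cannot be avoided, and Step 2 of Lemma 8 shows that different scales need different nodes. So $M$ is typically at most about $N/d$, and the surviving gain is $\exp(-\Theta(d^2/N))$. This remains substantial until $d$ reaches $\sqrt N$.

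Three questions remain open. For fixed $\varepsilon$ our exponents differ by a factor $\sqrt{\log N}$. Our look-up bounds concern guiding the driver, and do not exclude a faster way of estimating only the number $f_1(0)$. Finally, the networks of Section 4 depend on timetables, and we do not know whether polynomially many arcs suffice for the deadline problem with time-independent distributions.
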